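\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\bar{\mathcal{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Full Gradient DQN with Non-smooth Networks:\\ A Point Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that bounded iterates of Full Gradient DQN converge almost surely to a single critical point, with a rate, for stepsizes $n^{-\alpha}$ with any $\alpha\in(1/2,1]$. The network may use ReLU, the critical points may form continua, and experience replay may use a single sample. The result fails at $\alpha=1/2$. The proof also gives point convergence of the subgradient method for locally Lipschitz semialgebraic functions over the same range of $\alpha$, with or without bounded martingale noise. The earlier theorems known to us take stepsizes of order $1/n$ in the non-smooth case, and $\alpha>2/3$ in the smooth stochastic case.

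\medskip\noindent
{\bf AMS subject classification:} Primary 93E35, Secondary 62L20, 90C40, 03C64
\end{abstract}

\section{Introduction}

Much of deep reinforcement learning descends from Q-learning \cite{WD} and its neural version, the Deep Q-Network (DQN) \cite{Mnih}. DQN differentiates only one side of the Bellman equation, so it is not in general a descent method. Differentiating both sides leads to the residual algorithms of Baird \cite{Baird}, which need two independent successors of each state-action pair.

Avrachenkov, Borkar, Dolhare and Patil \cite{ABDP} obtained the second successor from experience replay and called the resulting scheme Full Gradient DQN (FG-DQN). Their Theorem 1 asserts convergence of bounded iterates to a critical point of the Bellman error. It assumes a twice differentiable network, finitely many critical points, generically unique greedy actions, added noise with a density, and replay errors that vanish and are summable against the stepsizes. They list non-isolated critical points, ReLU and persistent replay errors as open directions. The first matters in practice, because an overparametrized network typically has continua of critical points. The scheme has since been extended to average reward \cite{PBA}, and Lee and Yang \cite{LY} proved stationarity of limit points for a line search method applied to a piecewise quadratic Bellman residual.

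The strongest relevant results come from optimization. For functions definable in an o-minimal structure, limit points of stochastic subgradient descent are critical \cite{DDKL}, and the same holds for backpropagation with a suitable notion of criticality \cite{BP}. Convergence of the whole sequence is harder, and a {\L}ojasiewicz inequality with a Whitney stratification does not imply it \cite{RZ}. For smooth {\L}ojasiewicz functions it was proved by Tadi\'c \cite{Tadic}, Dereich and Kassing \cite{DK}, and Qiu, Ma and Milzarek \cite{QMM}. With stepsizes $n^{-\alpha}$ and noise of constant order, the best of these results need $\alpha>2/3$. For non-smooth functions definable in a polynomially bounded structure, Lai and Song \cite{LS} proved convergence of bounded deterministic subgradient sequences with stepsizes of order $1/n$. Chzhen and Schechtman \cite{CS} gave another proof. These two papers are the closest to ours.

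In this work we prove point convergence of FG-DQN for every $\alpha\in(1/2,1]$ and every feedforward network with piecewise analytic activations. None of the five assumptions listed above is needed. The main step is a deterministic energy inequality whose error depends only on a H\"older norm of the accumulated noise. It yields the same range of $\alpha$ for general subgradient methods.

The use of Lipschitz geometry for subgradient sequences is due to \cite{LS}. Our construction of tangent vector fields adapts ideas from Lipschitz stratification theory \cite{Mos,Par,NV}, and relies on the selection theorem of Fefferman and Shvartsman \cite{FS}. We also use Young's point removal argument \cite{Young} and a rescaling argument in the spirit of \cite{Simon}. The Appendix states the geometric results that we quote.

\section{FG-DQN reinforcement learning}

\subsection{The Bellman error}

Let $S$ and $A$ be finite state and action spaces, with transition probabilities $p(y|x,u)$, rewards $r(x,u)$ and discount factor $\gamma\in(0,1)$. A fixed stationary randomized policy generates a state-action chain $(X_n,U_n)$, assumed irreducible with stationary law $\mu$. Put $Y_n:=(X_n,U_n,X_{n+1})$. For a family $Q(x,u;\theta)$, $\theta\in\R^d$, define
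$$R_{xuy}(\theta):=r(x,u)+\gamma\max_{u'}Q(y,u';\theta)-Q(x,u;\theta),\qquad
\bar R_{xu}:=\sum_yp(y|x,u)R_{xuy}.$$
The Bellman error is $\E:=\frac12\sum_{x,u}\mu(x,u)\bar R_{xu}^2$.

Let $D(x,u;\theta)\subset\R^d$ be the set of vectors that may be used as the gradient of $Q(x,u;\cdot)$ at $\theta$. For a smooth network it is $\{\nabla_\theta Q\}$. Set
\begin{align*}
G_{xuy}(\theta)&:=\gamma\,\mathrm{co}\Big(\bigcup_{u'\in\mathrm{Argmax}\,Q(y,\cdot;\theta)}D(y,u';\theta)\Big)-D(x,u;\theta),\\
\HH(\theta)&:=\sum_{x,u}\mu(x,u)\bar R_{xu}(\theta)\sum_yp(y|x,u)G_{xuy}(\theta).
\end{align*}
We call $\theta$ \emph{critical} if $0\in\HH(\theta)$. For a smooth network these are the equilibria of the limiting differential inclusion of \cite{ABDP}. If in addition the greedy actions at $\theta$ are unique, the condition reads $\nabla\E(\theta)=0$.

\subsection{Experience replay and the iteration}

Let $p_n(\cdot|x,u)$ be the empirical law of the successors of $(x,u)$ in $Y_0,\dots,Y_n$ (any law, if there are none). At time $n$, draw a nonempty batch uniformly from the stored successors of $(X_n,U_n)$, and let $\hat p_n$ be its empirical law. FG-DQN is the iteration
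\begin{equation}\label{alg}
\theta_{n+1}=\theta_n-a(n)\Big(\sum_y\hat p_n(y)R_{X_nU_ny}(\theta_n)\,g_n+\xi_{n+1}\Big),\qquad g_n\in G_{Y_n}(\theta_n).
\end{equation}
Formally, $(Y_n)$ is Markov for a filtration $(\F_n)$ to which $\theta_n,g_n,\hat p_{n-1},\xi_n$ are adapted, and
$$E[\hat p_n|\F_n]=p_n(\cdot|X_n,U_n),\qquad E[\xi_{n+1}|\F_n]=0.$$
The $\xi_n$ are bounded by a constant. They may be the uniform noise of \cite{ABDP}, or zero.

\section{The issues with point convergence}

This section is motivation only. With $a(n)=n^{-\alpha}$, iterations $n$ to $2n$ cover a time $\tau\approx n^{1-\alpha}$. If a descent inequality holds up to an error $e$, it leaves room for a displacement $\sqrt{\tau e}$ along a set of critical points. Taylor's formula gives $e\approx\sum_{k\ge n}a(k)^2\approx n^{1-2\alpha}$, and then $\tau e$ is small only for $\alpha>2/3$. We shall obtain $e\le n^{-\alpha+\epsilon}$, which suffices for $\alpha>1/2$.

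Non-smoothness adds two difficulties. Taylor's formula fails on steps that cross a kink. Also, $g_n$ is discontinuous in $\theta_n$, which obstructs the usual averaging of Markov noise. We handle both by pairing the iteration with Lipschitz vector fields tangent to all the kinks.

\section{Convergence of Full Gradient DQN}

Fix a polynomially bounded o-minimal structure on the real field, to which `definable' refers (see the Appendix). We make two assumptions.

\head{(A1)} (The network) Each $D(x,u;\cdot)$ is upper semicontinuous with nonempty compact convex values. On every closed ball $K$, each $Q(x,u;\cdot)$ is Lipschitz and definable. Moreover, $K$ has a finite partition into definable $C^1$ manifolds on which these functions are $C^1$, and
$$\langle g,v\rangle=dQ(x,u;\theta)(v)$$
whenever $g\in D(x,u;\theta)$ and $v$ is tangent at $\theta$ to the piece containing $\theta$.

\head{(A2)} (The stepsizes) The sequence $a(n)>0$ is deterministic and nonincreasing, $t_n:=\sum_{k<n}a(k)\to\infty$, and $a(n)=O(n^{-\alpha})$ for some $\alpha>1/2$.

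\medskip
Section \ref{comments} verifies (A1) for standard networks trained by backpropagation.

\head{Theorem 1} \emph{Assume (A1) and (A2). Almost surely on the event $\{\sup_n|\theta_n|<\infty\}$, the iterates (\ref{alg}) converge to a critical point $\theta_\infty$. Moreover, for some sample path dependent $\nu>0$,}
\begin{equation}\label{rates}
|\theta_n-\theta_\infty|=O(t_n^{-\nu}),\qquad |\E(\theta_n)-\E(\theta_\infty)|=O(t_n^{-1-2\nu}).
\end{equation}

In particular, if $a(n)\asymp n^{-\alpha}$ with $1/2<\alpha<1$, the Bellman error approaches its limit at rate $o(n^{\alpha-1})$, whatever the architecture. The proof occupies Sections \ref{det}--\ref{prob}.

\subsection{A deterministic formulation}\label{det}

Fix a closed ball $K\subset\R^d$, a constant $C_0$, and definable Lipschitz maps $f:K\to\R$ and $\Phi:K\to\R^m$. The first $d$ components of $\Phi(\theta)$ are $\theta$. Fix a finite partition of $K$ into definable $C^1$ manifolds on which $f$ and $\Phi$ are $C^1$. Let $T_\theta$ be the tangent space of the piece through $\theta$. For $v\in T_\theta$, let $df(v)$ and $\hat v:=d\Phi(v)$ be the derivatives along that piece.

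An \emph{$L$-regular field} on a subset of $K$ is a map $\theta\mapsto v(\theta)\in T_\theta$ for which $\hat v$ is $L$-Lipschitz. Then $v$ is $L$-Lipschitz too.

A \emph{path} is a sequence of times $t_n$, points $\theta_n\in K$ and $m\times m$ matrices $B_n$ such that $a_n:=t_{n+1}-t_n>0$ and
\begin{gather}
|\theta_{n+1}-\theta_n|+\|B_{n+1}-B_n\|\le C_0a_n,\label{speed}\\
\langle v,\theta_{n+1}-\theta_n\rangle+\langle\Phi(\theta_n),(B_{n+1}-B_n)\hat v\rangle=-a_n\,df(v)\qquad\forall\, v\in T_{\theta_n}.\label{tang}
\end{gather}
The matrices $B_n$ will be the accumulated noise. Write $f_n=f(\theta_n)$, $t_{ij}=t_j-t_i$, $\theta_{ij}=\theta_j-\theta_i$ and $B_{ij}=B_j-B_i$. Constants $C$ may change from line to line. Up to the end of Section \ref{energy}, they depend only on the fixed data and on the exponent $\beta$ introduced there.

\head{Theorem 2} \emph{Consider a path with $t_n\to\infty$. Suppose there are $b>1$ and $C_1$ such that, for all large $i$ and all $j>i$,}
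\begin{equation}\label{noise}
a_i\le C_1t_i^{-b},\qquad \|B_{ij}\|^2\le C_1t_i^{-b}\,t_{ij}.
\end{equation}
\emph{Then $\theta_n$ converges, and (\ref{rates}) holds with $f$ in place of $\E$ for some $\nu>0$.}

\subsection{Tangent vector fields}

A \emph{tuple} will mean $2^m$ points $\theta^1,\theta^2,\dots$ of $K$, with repetitions allowed. Vectors $v^i\in T_{\theta^i}$ are \emph{$L$-compatible} if $|\hat v^i-\hat v^j|\le L|\theta^i-\theta^j|$ for all $i,j$. By (P6) of the Appendix, a regular field obeying compact convex constraints at each point exists as soon as every tuple has $L$-compatible vectors obeying them.

Fix a free ultrafilter on $\mathbb N$. A statement holds for \emph{most} $k$ if it holds on a set in the ultrafilter. For $\lambda=(\vartheta,\rho,\sigma)\in K\times(0,\infty)^2$, define the rescaled graph map
$$\Psi_\lambda(\theta):=\Big(\frac{\theta-\vartheta}{\rho},\ \frac{f(\theta)-f(\vartheta)}{\sigma}\Big)\in\R^{d+1}.$$

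\head{Lemma 1} \emph{For every sequence $(\lambda_k)$ there is a finite partition of $\R^{d+1}$ into definable $C^1$ cells with the following property. Let $\zeta$ lie in the cell $\Sigma$, let $w\in T_\zeta\Sigma$ and let $\epsilon>0$. Then there are $\delta,L>0$ such that, for most $k$, the set $\{\theta\in K:|\Psi_{\lambda_k}(\theta)-\zeta|<\delta\}$ carries an $L$-regular field with $|d\Psi_{\lambda_k}(v)-w|\le\epsilon$ everywhere.}

\head{Proof:} Call a tuple an \emph{obstruction} for $(\lambda,\zeta,w,\epsilon,\delta)$ if $|\Psi_\lambda(\theta^i)-\zeta|<\delta$ for all $i$, but it has no $\delta^{-1}$-compatible vectors with $|d\Psi_\lambda(v^i)-w|\le\epsilon$ for all $i$. This is a definable condition. Let $V_\zeta$ be the set of $w$ such that, for every $\epsilon>0$, there is $\delta>0$ for which $(\lambda_k,\zeta,w,\epsilon,\delta)$ has no obstruction for most $k$.

Adding and scaling compatible vectors shows that $V_\zeta$ is a linear subspace. By (P5) and (P1), the set $\{(\zeta,w):w\in V_\zeta\}$ is definable. It suffices to find cells with $T_\zeta\Sigma\subset V_\zeta$ at all their points. Indeed, (P6) then applies to the compact convex sets $\{\hat v:v\in T_\theta,\ |d\Psi_{\lambda_k}(v)-w|\le\epsilon\}$.

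\emph{Claim: every definable $C^1$ curve $\zeta(t)$ on an open interval has $\zeta'(t)\in V_{\zeta(t)}$ for some $t$.}

Suppose not. The interval is a countable union of the definable sets on which the condition fails for $\epsilon=1,1/2,1/3,\dots$. So it fails with a single $\epsilon$ throughout a compact interval $J$ of positive length. Let $J_{\lambda,\delta}$ be the set of $t\in J$ for which $(\lambda,\zeta(t),\zeta'(t),\epsilon,\delta)$ has an obstruction. For each $\delta$, each $t\in J$ belongs to $J_{\lambda_k,\delta}$ for most $k$. Hence any finite grid in $J$ lies in some $J_{\lambda_k,\delta}$. By (P2), the number of components of $J\setminus J_{\lambda,\delta}$ is uniformly bounded. Taking a fine grid, we find for each $\delta$ a $\lambda$ such that $J_{\lambda,\delta}$ has measure at least $|J|/2$.

By (P3), choose obstructions $\theta^i(t)$, $t\in J_{\lambda,\delta}$, definably in $(t,\lambda,\delta)$. Near all but finitely many $t$, each $\theta^i(\cdot)$ is $C^1$ and stays in one piece, so its derivative is a tangent vector. These derivatives must violate a requirement in the definition of an obstruction. Since $\Phi$ is Lipschitz, one of the following holds at all but finitely many $t\in J_{\lambda,\delta}$:
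\begin{itemize}
\item[(a)] some coordinate $\psi$ of some $\Psi_\lambda(\theta^i)-\zeta$ satisfies $|\psi'|>\epsilon/\sqrt{d+1}$;
\item[(b)] some coordinate $\psi$ of some $\Phi(\theta^i)-\Phi(\theta^j)$ satisfies $|\psi'|>|\psi|/(C\delta)>0$.
\end{itemize}
In (b) we have discarded the finitely many zeros of $\psi$ at which $\psi'\ne0$. By (P2) again, there is $l_0>0$ independent of $\delta$ with the following property. For each $\delta$, there are $\lambda$ and a closed interval of length $l_0$ on which a single $\psi$ is $C^1$ and satisfies (a) throughout or (b) throughout.

In case (a) we have $|\psi|<\delta$, which is impossible for small $\delta$. So (b) occurs for all small $\delta$. Let $\Omega(\delta)$ be the infimum of $\max|\psi|/\min|\psi|$ over all such $\lambda$, $\psi$ and intervals. It is finite and definable. Integrating $\psi'/\psi$ gives $\Omega(\delta)\ge\exp(l_0/(C\delta))$. This contradicts polynomial boundedness and proves the claim.

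Now parametrize any $C^1$ cell $\Sigma$ by an open set, and apply the claim to the coordinate lines. The definable set on which a given coordinate vector is outside $V_\zeta$ has empty interior. Thus $T_\zeta\Sigma\subset V_\zeta$ outside a definable subset of smaller dimension. Partition this subset and its complement in $\Sigma$ into cells. The cells of the complement inherit the inclusion, and the others are handled by induction on dimension. \done

The next lemma takes the place of the {\L}ojasiewicz inequality.

\head{Lemma 2} \emph{For every $c\in\R$ there are $L>0$ and $q\in(0,1/2)$ such that, for all small $\eta>0$, the band $\{\theta\in K:\eta/2\le f(\theta)-c\le2\eta\}$ carries an $L$-regular field with $df(v)\ge\eta/4$ and $|v|\le\eta^q$.}

\head{Proof:} Call $\kappa>0$ admissible for $(L,\eta)$ if every tuple in the band has $L$-compatible vectors with $df(v^i)\ge\eta/4$ and $|v^i|\le\kappa$. Let $M(L,\eta)$ be the smaller of $1$ and the infimum of the admissible $\kappa$. This function is definable. If $M(L,0+)=0$ for some $L$, then (P4) gives $q\in(0,1/2)$ with $M(L,\eta)<\eta^q$ for small $\eta$, and (P6) finishes the proof.

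Otherwise, for every $L$ and all sufficiently small $\eta$, choose definably a tuple $\theta^i(L,\eta)$ showing that $M(L,0+)/2$ is not admissible. Put $v^i:=\eta\,\partial_\eta\theta^i$. For fixed $L$ and small $\eta$, these are tangent vectors. We apply (P4) three times.

First, the exponents in $\eta$ of the coordinates of $\Phi(\theta^i)-\Phi(\theta^j)$ are bounded in absolute value by some $\omega_0$ independent of $L$. Thus the $v^i$ are $(\omega_0+1)\mathrm{Lip}(\Phi)$-compatible for small $\eta$. Second, $f(\theta^i)-c$ has exponent $1$, so $df(v^i)=(1+o(1))(f(\theta^i)-c)\ge\eta/4$. Third, each coordinate of $\theta^i$ is bounded, so it tends to zero or has exponent zero. In either case the corresponding coordinate of $v^i$ tends to zero. For $L\ge(\omega_0+1)\mathrm{Lip}(\Phi)$, these facts contradict the choice of the tuple. \done

\subsection{An energy inequality}\label{energy}

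Fix $\beta\in(0,1)$. For $H>0$ and $i<j$, consider the inequality
\begin{equation}\label{E}
f_j-f_i+\frac{|\theta_{ij}|^2}{2t_{ij}}\le Ht_{ij}^\beta,
\end{equation}
and put $\Gamma_{ij}:=f_i-f_j+2Ht_{ij}^\beta$. Note that (\ref{E}) implies $\Gamma_{ij}\ge Ht_{ij}^\beta$. We first derive consequences of (\ref{E}). We then use them on subintervals to prove it.

\head{Lemma 3} \emph{Suppose that every pair $i\le i'<j'\le j$ satisfies (\ref{E}) and $\|B_{i'j'}\|^2\le Ht_{i'j'}^{1+\beta}$. Then, for $i\le n\le j$,}
\begin{equation}\label{osc}
|f_n-f_i|\le\Gamma_{ij},\qquad|\theta_{in}|^2\le2t_{ij}\Gamma_{ij},\qquad\|B_{ij}\|^2\le t_{ij}\Gamma_{ij}.
\end{equation}
\emph{If $v$ is an $L$-regular field on $\{\theta_i,\dots,\theta_j\}$ with $|v|\le\kappa$, then}
\begin{equation}\label{weak}
\Big|\langle v(\theta_i),\theta_{ij}\rangle+\sum_{n=i}^{j-1}a_n\,df(v(\theta_n))\Big|\le C\kappa\|B_{ij}\|+C(L+\kappa)\,t_{ij}\Gamma_{ij}.
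\end{equation}

\head{Proof:} By (\ref{E}), $f_j-Ht_{ij}^\beta\le f_n\le f_i+Ht_{ij}^\beta$. Together with (\ref{E}) for $(i,n)$ and $\Gamma_{ij}\ge Ht_{ij}^\beta$, this gives (\ref{osc}). For $n<n'$ in $[i,j]$ set
$$\Xi_{nn'}:=\langle v(\theta_n),\theta_{nn'}\rangle+\langle\Phi(\theta_n),B_{nn'}\hat v(\theta_n)\rangle,\qquad
\omega_{nn'}:=\sqrt{t_{nn'}\Gamma_{nn'}}.$$
For $n<n'<n''$, the Lipschitz bounds and (\ref{osc}) give
\begin{align*}
|\Xi_{nn'}+\Xi_{n'n''}-\Xi_{nn''}|&\le C(L+\kappa)|\theta_{nn'}|\big(|\theta_{n'n''}|+\|B_{n'n''}\|\big)\\
&\le C(L+\kappa)\,\omega_{nn'}\omega_{n'n''}.
\end{align*}
Take any partition of $[i,j]$ into $l\ge2$ intervals with integer endpoints. By concavity of $t^\beta$, the sum of their $\Gamma$'s is at most
$$f_i-f_j+2Hl^{1-\beta}t_{ij}^\beta\le2l^{1-\beta}\Gamma_{ij}.$$
By Cauchy--Schwarz, the sum of their $\omega$'s is at most $(2l^{1-\beta}t_{ij}\Gamma_{ij})^{1/2}$. Some two adjacent $\omega$'s have sum at most $2/(l-1)$ times this, and hence product at most $8l^{-1-\beta}t_{ij}\Gamma_{ij}$. Merge those two intervals.

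Starting from the finest partition and repeating, we change the sum of the $\Xi$'s by at most $C(L+\kappa)t_{ij}\Gamma_{ij}\sum_ll^{-1-\beta}$ in total. The initial sum is $-\sum_na_n\,df(v(\theta_n))$ by (\ref{tang}), and the final one is $\Xi_{ij}$. This proves (\ref{weak}). \done

\head{Proposition 1} \emph{There is $\epsilon_0\in(0,1]$, depending only on the fixed data and $\beta$, with the following property. Suppose a path indexed by $0,\dots,N$ and a number $H>0$ satisfy}
$$a_n^{1-\beta}\le\epsilon_0H\ \ (n<N),\qquad\|B_{ij}\|^2\le\epsilon_0Ht_{ij}^{1+\beta}\ \ (i<j),\qquad Ht_{0N}^{1+\beta}\le1.$$
\emph{Then (\ref{E}) holds for all $i<j$.}

\head{Proof:} Suppose there is a counterexample with $\epsilon_0=1/k$ for every $k$. We mostly suppress $k$ in the notation. The hypotheses pass to subintervals, so we may assume that (\ref{E}) fails for $(0,N)$ and holds for every other pair. Take $t_0=0$ and $\tau:=t_N$.

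\emph{Step 1: rescaling.} The failure of (\ref{E}) and (\ref{speed}) give $H\tau^\beta\le C\tau$. Thus $(a_n/\tau)^{1-\beta}\le C/k$, and $N\ge2$ for large $k$. Put
$$\sigma:=H\tau^\beta+|\theta_{0N}|^2/\tau,\qquad\rho:=\sqrt{\sigma\tau},\qquad\lambda_k:=(\theta_0,\rho,\sigma).$$
Then $\rho^2\le1+(\mathrm{diam}\,K)^2$ and $\|B_{ij}\|\le\rho/\sqrt k$. The failure also gives $f_N\ge f_0-\sigma$, while $f_N-\sigma\le f_n\le f_0+\sigma$ for $0<n<N$. Hence $|f_n-f_0|\le2\sigma$ and $|\theta_{0n}|^2\le6\rho^2$ for all $n$.

For $t\in[0,1]$, let $n_k(t)$ be the last index with $t_n\le t\tau$. Define the bounded function
$$\zeta(t)=(z(t),s(t)):=\lim_k\Psi_{\lambda_k}(\theta_{n_k(t)})\in\R^d\times\R,$$
with the limit taken along the ultrafilter. Then $\zeta(0)=0$ and
\begin{equation}\label{lim}
s(t')-s(t)+\frac{|z(t')-z(t)|^2}{2(t'-t)}\le(t'-t)^\beta\qquad(0<t'-t<1).
\end{equation}
The failure of (\ref{E}) gives $f_N-f_0+|\theta_{0N}|^2/\tau\ge\sigma/2$, so
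\begin{equation}\label{fail}
s(1)+|z(1)|^2\ge1/2.
\end{equation}
By (\ref{lim}), $z$ is continuous and $\limsup_{t'\downarrow t}s(t')\le s(t)\le\liminf_{t'\uparrow t}s(t')$.

\emph{Step 2: an equation along each cell.} Take the partition of Lemma 1 for $(\lambda_k)$. Let $\zeta$ be right continuous at $t<1$, and let $\Sigma$ be the cell containing $\zeta(t)$. Write $\Delta z,\Delta s$ for the increments over $[t,t+h]$. We claim that, for every $w=(w',w'')\in T_{\zeta(t)}\Sigma$,
\begin{equation}\label{cell}
\langle w',\Delta z\rangle+w''h=o(h+|\Delta z|)\qquad(h\downarrow0).
\end{equation}
Fix $\epsilon\in(0,1)$, and take $\delta$, $L$ and the fields given by Lemma 1. For $h<1-t$ put $i=n_k(t)$ and $j=n_k(t+h)$. Then $i<j<N$ for large $k$, so Lemma 3 applies. Also $\lim_k\Gamma_{ij}/\sigma\le|\Delta s|+2h^\beta$, which tends to zero with $h$. By (\ref{osc}), for each small $h$ the points $\theta_i,\dots,\theta_j$ lie in the domain of the field for most $k$.

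Apply (\ref{weak}) with $\kappa=(|w|+1)\rho$, divide by $\rho^2=\sigma\tau$ and pass to the limit. The term containing $B_{ij}$ vanishes, and we obtain
$$|\langle w',\Delta z\rangle+w''h|\le\epsilon(h+|\Delta z|)+C(L+|w|+1)\,h\,(|\Delta s|+2h^\beta).$$
Letting $h\downarrow0$ and then $\epsilon\downarrow0$ proves (\ref{cell}).

\emph{Step 3: last passage times.} Put $\bar z:=z(1)$ and
$$\Lambda(t):=s(t)+2\langle\bar z,z(t)\rangle-(|\bar z|^2+\tfrac14)t.$$
Then $\Lambda(0)=0$, and $\Lambda(1)\ge1/4$ by (\ref{fail}). For $\ell\in(0,1/4)$ let $t^*(\ell):=\sup\{t:\Lambda(t)\le\ell\}$. The inequality for left limits of $s$ gives $\Lambda(t^*(\ell))\le\ell$, so $t^*(\ell)<1$. After that time $\Lambda>\ell$. The inequality for right limits then shows that $\Lambda(t^*(\ell))=\ell$ and that $\Lambda$, hence $\zeta$, is right continuous there.

Thus $t^*$ is strictly increasing, and it is continuous outside a countable set. Some cell $\Sigma$ contains $\zeta(t^*(\ell))$ for uncountably many continuity points $\ell$. An uncountable set of reals contains a limit from the right of its own points. We therefore obtain a time $t<1$ of right continuity of $\zeta$, and a sequence $h\downarrow0$, such that $\zeta(t),\zeta(t+h)\in\Sigma$ and $\Lambda(t+h)>\Lambda(t)$. That is,
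\begin{equation}\label{up}
\Delta s+2\langle\bar z,\Delta z\rangle>(|\bar z|^2+\tfrac14)h.
\end{equation}

\emph{Step 4: the contradiction.} Work along this sequence. Let $\Sigma'\subset\R^d$ be the projection of $\Sigma$, again a $C^1$ cell. Since $z(t),z(t+h)\in\Sigma'$, the component of $\Delta z$ normal to $\Sigma'$ is $o(|\Delta z|)$. Every tangent vector of $\Sigma'$ at $z(t)$ occurs as a $w'$ in (\ref{cell}). Hence $\Delta z=O(h)$.

If $\Sigma$ is open in $\Sigma'\times\R$, then (\ref{cell}) with $w=(0,1)$ gives $h=o(h)$, which is absurd. Otherwise $\Sigma$ is the graph of a $C^1$ function on $\Sigma'$. Let $\chi$ be its gradient along $\Sigma'$ at $z(t)$. Then $w''=\langle\chi,w'\rangle$, so (\ref{cell}) gives $\Delta z=-h\chi+o(h)$. Consequently $\Delta s=-h|\chi|^2+o(h)$. Now (\ref{up}) yields $-|\chi+\bar z|^2\ge1/4$, a contradiction. \done

\subsection{Proof of Theorem 2}

Choose $\beta\in(0,1/2)$ with $b':=b(1-2\beta)-\beta>1$. Let $n_k$ be the first index with $t_n\ge2^k$, and call $[n_k,n_{k+1}]$ block $k$. Its duration is $2^k+o(1)$. Throughout, $k$ is large. Put $H_k:=2^{-kb(1-2\beta)}$ and $e_k:=2^{1-kb'}$. In block $k$, (\ref{speed}) and (\ref{noise}) give $a_n^{1-\beta}=o(H_k)$ and
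$$\|B_{ij}\|^2\le(C_12^{-kb}t_{ij})^{1-\beta}(C_0t_{ij})^{2\beta}=o(H_k)\,t_{ij}^{1+\beta}.$$
Also $H_kt_{ij}^\beta\le e_k$ and $2^ke_k\to0$. So Proposition 1 and Lemma 3 apply in block $k$ with $H=H_k$.

Summing over blocks gives
\begin{equation}\label{mono}
f_j\le f_i+Ce_k\qquad(j\ge i\ge n_k).
\end{equation}
Hence the bounded sequence $f_n$ converges. Subtract a constant so that its limit is $0$. Then $f_n\ge-Ce_k$ for $n\ge n_k$. Take $L,q$ from Lemma 2 with $c=0$, and choose $\nu>0$ such that
$$1+2\nu<b',\qquad(1+2\nu)(1-2q)<1.$$
Put $\eta_k:=2^{-k(1+2\nu)}$, so that $e_k=o(\eta_k)$.

We claim that there is $\epsilon\in(0,1/4)$ such that, for $i<j$ in block $k$,
\begin{equation}\label{drop}
f_i\ge\eta_k,\quad t_{ij}\ge2^{k-1}/k^2\qquad\Longrightarrow\qquad f_j\le(1-\epsilon)f_i.
\end{equation}
If this fails, then with $\eta:=f_i$ we have $\Gamma_{ij}\le\epsilon\eta+2e_k\le2\epsilon\eta$. By (\ref{osc}), the points $\theta_i,\dots,\theta_j$ lie in the band of Lemma 2. Using its field in (\ref{weak}), together with (\ref{osc}), we get
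$$\tfrac14\eta\,t_{ij}\le C\eta^q\sqrt{\eta\,t_{ij}}+C(L+1)\epsilon\,\eta\,t_{ij},$$
where $C$ does not depend on $\epsilon$. Fix $\epsilon$ with $C(L+1)\epsilon\le1/8$. Then $t_{ij}\le C\eta^{2q-1}\le C2^{k(1+2\nu)(1-2q)}$. This contradicts the lower bound on $t_{ij}$ and proves (\ref{drop}).

Cut block $k$ into $k^2$ pieces, each of duration at least $2^{k-1}/k^2$. If $f_n\ge\eta_k$ throughout the block, (\ref{drop}) gives $\eta_k\le C(1-\epsilon)^{k^2}$, which is false. So $f_n<\eta_k$ somewhere in the block, and (\ref{mono}) gives $f_n\le2\eta_k$ for all $n\ge n_{k+1}$.

It follows that $|f_n|\le C\eta_k$ in block $k$. By (\ref{osc}), the iterates of that block have diameter at most $C\sqrt{2^k\eta_k}=C2^{-k\nu}$. Summing over blocks proves convergence and both rates. \done

\subsection{Proof of Theorem 1}\label{prob}

\emph{Reduction to a path.} It suffices to work on the event that all iterates lie in a given ball $K$ of integer radius about the origin. Take $f=\E$ and $\Phi=(\theta,1,(R_{xuy})_{x,u,y})$. Refine the partition of (A1) so that each set $\mathrm{Argmax}\,Q(y,\cdot;\theta)$ is constant on each piece. All maximizing functions then coincide on the piece. Hence $f,\Phi$ are $C^1$ there, and $\langle g,v\rangle=dR_{xuy}(v)$ for $g\in G_{xuy}(\theta)$ and $v\in T_\theta$.

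Define a matrix $W_n$, indexed by the components of $\Phi$, as follows. In row $R_{xuy'}$ and column $R_{xuy}$ put
\begin{equation}\label{entry}
I\{Y_n=(x,u,y)\}\,\hat p_n(y')-\mu(x,u)p(y|x,u)p(y'|x,u).
\end{equation}
In the row of the constant $1$ and the columns of $\theta$ put $\xi_{n+1}$. All other entries are zero. With $B_n:=\sum_{k<n}a(k)W_k$, the iteration (\ref{alg}) satisfies (\ref{speed}) and (\ref{tang}).

\emph{The noise bound.} Let $M_n$ be bounded martingale differences and $c_n$ deterministic weights. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, almost surely there is $C$ with
\begin{equation}\label{az}
\Big|\sum_{n=i}^{j-1}c_nM_n\Big|^2\le C\log(j+1)\sum_{n=i}^{j-1}c_n^2\qquad\forall\, i<j.
\end{equation}
Apply this with $c_n=1$ to $I\{X_n=x,U_n=u\}(I\{X_{n+1}=y\}-p(y|x,u))$. Since every pair is visited with positive frequency,
\begin{equation}\label{emp}
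|p_n-p|=O\big(\sqrt{\log n/n}\big)\quad\text{a.s.}
\end{equation}
The Poisson equation of the finite chain $(Y_n)$ supplies, for each triple, a function $F$ with
\begin{equation}\label{poi}
\begin{split}
&I\{Y_n=(x,u,y)\}-\mu(x,u)p(y|x,u)\\
&\qquad=\big(F(Y_{n+1})-E[F(Y_{n+1})|\F_n]\big)+F(Y_n)-F(Y_{n+1}).
\end{split}
\end{equation}
In (\ref{entry}), write $\hat p_n=(\hat p_n-p_n)+(p_n-p)+p$. Each entry of $W_n$ is then the sum of a bounded martingale difference, a constant multiple of $F(Y_n)-F(Y_{n+1})$, and a term of order $\sqrt{\log n/n}$.

Multiply by $a(n)$ and sum over $i\le n<j$, where $2\le i<j\le2i$. Use (\ref{az}) for the first part and Cauchy--Schwarz for the third. The second is $O(a(i))$ by summation by parts and monotonicity. For any fixed $\alpha'\in(1/2,\min(\alpha,1))$, this gives
$$\|B_{ij}\|^2\le C\log i\sum_{n=i}^{j-1}a(n)^2\le Ci^{-\alpha'}t_{ij}.$$
Cutting at $2i,4i,\dots$ and summing a geometric series extends $\|B_{ij}\|^2\le Ci^{-\alpha'}t_{ij}$ to all $j>i$. Since $t_i=O(i^{1-\alpha'})$, condition (\ref{noise}) holds with $b=\alpha'/(1-\alpha')>1$. Theorem 2 gives convergence and (\ref{rates}).

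\emph{Criticality.} The series $\sum_na(n)\xi_{n+1}$ and
$$\sum_na(n)I\{\theta_n\in K\}\sum_y\big(\hat p_n(y)-p_n(y|X_n,U_n)\big)R_{X_nU_ny}(\theta_n)g_n$$
are $L^2$-bounded martingales, so they converge a.s. Sum (\ref{alg}) and divide by $t_n$. Using (\ref{emp}) and $\theta_n\to\theta_\infty$, we get
$$\frac1{t_n}\sum_{k<n}a(k)\bar R_{X_kU_k}(\theta_\infty)\,g_k\to0.$$
Group the terms by the value $(x,u,y)$ of $Y_k$. By (\ref{poi}), the weight of each group tends to $\mu(x,u)p(y|x,u)$. When this is positive, upper semicontinuity shows that the weighted mean of the $g_k$ in the group approaches the compact convex set $G_{xuy}(\theta_\infty)$. Passing to a subsequence gives $0\in\HH(\theta_\infty)$. \done

\subsection{Comments on the assumptions}\label{comments}

\begin{enumerate}
\item Call an activation piecewise analytic if it is continuous and $\R$ splits into finitely many closed intervals, on each of which it agrees with a function analytic near that interval. Examples are ReLU, leaky ReLU, ELU, GELU, softplus, tanh and the sigmoid. On each ball, a feedforward network with such activations is Lipschitz and definable in $\R_{\rm an}$.

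Let $D$ be the convex hull of the outputs of backpropagation, where the slope at each break point ranges over a fixed compact interval containing both one-sided derivatives. This map is upper semicontinuous. Choose a partition on whose pieces every pre-activation is $C^1$ and either sits at one break point or stays in one open interval of analyticity. In the first case its derivative along the piece is zero, so the assigned slope is irrelevant. The chain rule now gives (A1). This is the mechanism identified in \cite{BP}.

\item Our hypotheses do not formally contain those of \cite{ABDP}. There are $C^2$ families that are not definable. Also, (A2) excludes non-monotone stepsizes and borderline ones such as $1/(\sqrt n\log n)$. As in \cite{ABDP}, boundedness of the iterates has to be established separately.
\end{enumerate}

\subsection{Adaptive exploration}

If the update is drawn entirely from memory, the behaviour policy may depend on the iterates. It may, for instance, be $\epsilon$-greedy.

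\head{Corollary 1} \emph{Let the actions follow any non-anticipative rule under which every state-action pair has positive lower frequency a.s. At time $n$, draw a pair $(x,u)$ from a fixed law $\mu$, independently of the past, and draw $y$ from $p_n(\cdot|x,u)$. Perform (\ref{alg}) with $(x,u,y)$ in place of $Y_n$ and a fresh replay batch for $(x,u)$. Under (A1) and (A2), the conclusions of Theorem 1 hold.}

\head{Proof:} The proof of (\ref{emp}) is unchanged. Each entry of $W_n$, and the left side of (\ref{poi}), is now a bounded martingale difference plus $O(|p_n-p|)$. The rest of Section \ref{prob} applies. \done

\subsection{Comparison with subgradient methods}

Let $\partial f$ denote the Clarke subdifferential.

\head{Corollary 2} \emph{Let $f:\R^d\to\R$ be Lipschitz and definable on every ball. Let $a(n)$ satisfy (A2), with monotonicity not required, and let $\xi_n$ be bounded martingale differences, possibly zero. Suppose}
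$$\theta_{n+1}\in\theta_n-a(n)\big(\partial f(\theta_n)+\xi_{n+1}\big).$$
\emph{Almost surely on the event that the iterates are bounded, they converge to a point with $0\in\partial f(\theta_\infty)$, and (\ref{rates}) holds for $f$.}

\head{Proof:} Use the partition of (P7) and $\Phi=(\theta,1)$ in Section \ref{prob}. Only the entries $\xi_{n+1}$ of $W_n$ remain, and monotonicity was used only for the Poisson term. The weighted means of the chosen subgradients tend to zero and approach $\partial f(\theta_\infty)$. \done

With $\xi_n=0$, this extends the convergence theorem of \cite{LS,CS} from stepsizes of order $1/n$ to every $\alpha\in(1/2,1]$, for the same class of functions. For real analytic $f$ and bounded noise, it lowers the threshold $2/3$ of \cite{DK,QMM} to $1/2$. Those two papers also allow unbounded noise and general smooth {\L}ojasiewicz functions, which we do not treat. We know the work \emph{Convergence of difference inclusions via a diameter criterion} only through its citation in \cite{Tra}, and make no comparison with it.

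\section{Two examples}

In both examples there is one state, $d=1$, and the $\xi_n$ are i.i.d.\ uniform on $[-1,1]$.

\subsection{The exponent $1/2$ cannot be included}

We use a flat-bottomed function, as in Kong's counterexample \cite{Kong}. Take one action, $r=0$, the two-unit ReLU network $Q(\theta)=(|\theta|-1)^+$, and $a(n)=(n+1)^{-1/2}$. Then
$$\theta_{n+1}=\theta_n-a(n)\big((1-\gamma)^2\,\mathrm{sgn}(\theta_n)(|\theta_n|-1)^++\xi_{n+1}\big).$$
Here $|\theta_n|$ never increases by more than $1$, and does not increase when $|\theta_n|\ge1+(1-\gamma)^{-2}$. So the iterates are bounded. If they converged, the drift would eventually be always nonnegative or always nonpositive. The partial sums of $\sum a(n)\xi_{n+1}$ would then be bounded on one side. This has probability zero, since $\sum a(n)^2=\infty$.

\subsection{The limit need not be Fr\'echet critical}

Theorem 1 of \cite{ABDP} is phrased with the Fr\'echet subdifferential. That stronger conclusion can fail under its own assumptions, which is why we use $\HH$.

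Take two equally likely actions, $r=-1$, $\gamma=1/2$, and Q-values $\phi(\theta)$ and $0$. Here $\phi$ is $C^2$, bounded together with its first two derivatives, $\phi'>0$, and $\phi(\theta)=\theta$ on $[-2,2]$. Then
$$\E=\tfrac12+\tfrac18\phi^2\quad(\theta\ge0),\qquad \E=\tfrac12+\tfrac12\phi+\tfrac14\phi^2\quad(\theta\le0).$$
The origin is a concave kink, so its Fr\'echet subdifferential is empty, although $0\in\HH(0)$. There are finitely many critical points and no replay error. The iterates are a.s.\ bounded for square-summable stepsizes, because the mean drift points inwards outside $[-2,2]$ and the accumulated noise converges.

Take $\theta_0=1$ and $a(n)=1/(n+n_0)$. While $\theta_n\in(0,2]$, we have $\theta_{n+1}=(1-a(n)/4)\theta_n-a(n)M_n$, with $M_n$ i.i.d., centred and bounded. Put $\Pi_n:=\prod_{k<n}(1-a(k)/4)\asymp(n_0/(n+n_0))^{1/4}$. Until the iterates leave $(0,2]$, the ratio $\theta_n/\Pi_n$ is a martingale with variance $O(1/n_0)$, uniformly in $n$. For large $n_0$, Kolmogorov's inequality keeps it in $[1/2,3/2]$ for ever with positive probability. On that event $\theta_n\to0$.

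\section{Conclusions and future directions}

Bounded FG-DQN iterates converge to one critical point for standard non-smooth networks, any replay batch size, and every power stepsize that satisfies the Robbins--Monro conditions. Three questions remain.
\begin{enumerate}
\item Does $\sum a(n)^2<\infty$ suffice in place of the power bound in (A2)? Lemma 3 needs $\beta>0$, so our proof does not reach this case.
\item When is the limit a local minimum? The examples of \cite{Li,LH} show that for non-smooth definable functions bounded noise does not ensure this.
\item Corollary 1 keeps the weights $\mu$ fixed. We have no result for the fully on-policy scheme, in which they move with $\theta$.
\end{enumerate}

\section*{Appendix: Elements of tame geometry}

An o-minimal structure on the real field is a family of subsets of the spaces $\R^n$, called definable. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\R$ are the finite unions of points and intervals. A map is definable if its graph is. The structure is polynomially bounded if every definable $\psi:(0,1)\to\R$ is $O(\eta^{-N})$ as $\eta\downarrow0$, for some $N$. Examples are the semialgebraic sets and the structure $\R_{\rm an}$ generated by analytic functions restricted to compact boxes. For (P1)--(P4) see \cite{DM}, and for (P4) also \cite{Miller}.

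\begin{itemize}
\item \textbf{(P1)} A set described by a first-order formula in definable sets is definable. In particular, so are derivatives, tangent spaces, infima and limits.

\item \textbf{(P2)} A definable set has a finite partition into $C^1$ cells, compatible with finitely many given definable sets, on which given definable maps are $C^1$. A cell is an embedded manifold, definably $C^1$-diffeomorphic to an open subset of some $\R^j$. A cell in $\R^{n+1}$ projects onto a cell $\Sigma'\subset\R^n$, and is either the graph of a $C^1$ function on $\Sigma'$ or open in $\Sigma'\times\R$. Definable functions of one variable are piecewise monotone. The sets of a definable family have a bounded number of connected components.

\item \textbf{(P3)} A definable family of nonempty sets has a definable selection.

\item \textbf{(P4)} Let $\psi(L,\eta)$ be definable in a polynomially bounded structure. There is a finite set of exponents such that, for each $L$, either $\psi(L,\eta)=0$ for all small $\eta>0$, or $\psi(L,\eta)\sim c\eta^\omega$ as $\eta\downarrow0$, with $c\ne0$ and $\omega$ in that set. In the latter case $\eta\,\partial_\eta\psi/\psi\to\omega$. (The limit exists by (P2), and l'H\^opital's rule identifies it.)

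\item \textbf{(P5)} Let $Z\subset\R^l\times\R^n$ be definable and let $(\lambda_k)$ be any sequence in $\R^l$. Then $\{x:(\lambda_k,x)\in Z\text{ for most }k\}$ is definable. This is the Marker--Steinhorn theorem \cite{MS} that every type over the reals is definable, applied to the type determined by $(\lambda_k)$ and the ultrafilter.

\item \textbf{(P6)} Assign a nonempty compact convex subset of $\R^m$ to each point of a metric space. If every set of at most $2^m$ points admits an $L$-Lipschitz selection, then the whole space admits a $C_mL$-Lipschitz selection, where $C_m$ depends only on $m$ \cite[Theorem 1.1]{FS}.

\item \textbf{(P7)} Let $f$ be Lipschitz and definable near a closed ball. The ball has a finite partition into definable $C^1$ manifolds on which $f$ is $C^1$, with $\langle g,v\rangle=df(v)$ for all $g\in\partial f(\theta)$ and all $v$ tangent to the piece at $\theta$ \cite{BDLS}.
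\end{itemize}

\end{document}
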